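# A necessary and sufficient geometric condition for existence under all loads in a non-linear model of plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which partially clamped non-linear Kirchhoff–Love plates have an energy minimizer for every load. The middle surface is any bounded connected Lipschitz domain, clamped along finitely many boundary arcs and free elsewhere. We prove that minimizers exist for all loads if and only if the plate has no *pleating*. A pleating is a finite system of disjoint straight cuts across which rigid pieces move infinitesimally into one another, without sliding, while the clamped pieces stay at rest. The same condition is equivalent to the absence of non-trivial clamped $W^{2,2}$ isometric immersions. The main tool is a duality principle between pleatings and networks of strings under tension. In the last section the condition is reduced to linear inequalities for plates clamped to a convex frame. In particular, a convex plate clamped along its outer edge always has minimizers if its holes are circular, whereas three elliptic holes can make the energy unbounded below.

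## 1. Introduction

The energy of the non-linear Kirchhoff–Love (or Föppl–von Kármán) plate is weakly lower semicontinuous, so the existence of a minimizer is a question of coercivity. Minimizers were obtained by Nečas and Naumann [15] for perpendicular loads, by Ciarlet and Destuynder [5] for small tangential loads, and by Rabier [17] for arbitrary loads when the whole boundary is clamped. See also [4] and, for further existence and non-existence results, [10].

Our starting point is the article of Botelho [2]. It treats large tangential loads on a partially clamped plate by balancing them with a positive definite membrane force tensor. This tensor leaves a traction on the unclamped boundary, and springs are added there to absorb it. We ask for which plates the springs can be removed.

The closest earlier work is that of Giang and Mardare [9]. They prove that minimizers exist for all loads exactly when the plate is *rigid*, meaning that zero is the only admissible displacement without membrane strain. They also give several sufficient conditions for rigidity, including some for boundary conditions not considered here. Rigidity is a uniqueness statement for a non-linear system of partial differential equations, and it remains to decide from the geometry when it holds.

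Theorem 2.2 does this for every Lipschitz plate clamped along finitely many arcs, with no assumption of convexity or simple connectedness. It also shows that rigidity in this approximate model is equivalent to rigidity under exact isometric bending. Theorem 6.1 gives an explicit criterion for perforated plates in a convex frame. The results concern all loads at once: we do not describe the individual loads for which a non-rigid plate has a minimizer.

Several ideas come from other fields.

- Networks under tension are represented by convex piecewise affine Airy functions, following Maxwell. Milton [12] characterized the forces which such networks support at the vertices of a convex polygon. Bouchitté, Mattei, Milton and Seppecher [3] related this to Farkas' lemma and to hinge motions, and bounded the number of loops needed.
- The use of positive stresses to prove rigidity is classical for frameworks [6].
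- Pleatings are Euclidean analogues, with the opposite sign, of the strip deformations studied by Danciger, Guéritaud and Kassel [7].
- Rote, Santos and Streinu [18] perturb linear inequalities so that the active ones form a non-crossing graph. Lemma 3.2 applies this device to a different system.

We now describe the model. Let $\Omega\subset\mathbb R^2$ be open, bounded and connected, and assume that near each boundary point it is the region above a Lipschitz graph. The clamped part $\Gamma_0\subset\partial\Omega$ is a non-empty finite union of pairwise disjoint closed arcs of positive length. An entire boundary curve counts as an arc. We put $\Gamma_t=\partial\Omega\setminus\Gamma_0$. **These assumptions hold throughout.**

Greek indices take the values $1,2$ and are summed when repeated, and a comma denotes differentiation. The admissible displacements are
$$U=\Big\{u=(u_1,u_2,w)\in W^{1,2}(\Omega;\mathbb R^2)\times W^{2,2}(\Omega):\ u_\alpha=w=\frac{\partial w}{\partial \mathbf n}=0\text{ on }\Gamma_0\Big\}.$$
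The membrane strain is
$$\gamma_{\alpha\beta}(u)=\tfrac12(u_{\alpha,\beta}+u_{\beta,\alpha}+w_{,\alpha}w_{,\beta}).$$
The energy is $J=G_1+G_2-F_1-F_2$, where
$$G_1(u)=\frac12\int_\Omega H_{\alpha\beta\lambda\mu}\gamma_{\alpha\beta}(u)\gamma_{\lambda\mu}(u)\,dx,\qquad G_2(u)=\frac12\int_\Omega h_{\alpha\beta\lambda\mu}w_{,\alpha\beta}w_{,\lambda\mu}\,dx,$$
$$F_1(u)=\langle u_\alpha,P_\alpha\rangle_{L^2(\Omega)}+\langle u_\alpha,P^t_\alpha\rangle_{L^2(\Gamma_t)},\qquad F_2(u)=\langle w,P\rangle_{L^2(\Omega)}+\langle w,P^t\rangle_{L^2(\Gamma_t)}.$$
The constant tensors $H$ and $h$ are symmetric and positive definite on symmetric matrices. A *load* is any choice of the $L^2$ functions $P_\alpha,P,P^t_\alpha,P^t$.

Finally, we fix some notation. Write $x^\perp=(-x_2,x_1)$. A *motion* is a field $x\mapsto c+\lambda x^\perp$ with $c\in\mathbb R^2$ and $\lambda\in\mathbb R$. The unit rotation about $z$ is $R_z(x)=(x-z)^\perp$. Note that
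$$\sum_k c_kR_{z_k}=0\iff \sum_k c_kf(z_k)=0\ \text{ for every affine function }f. \tag{1}$$
A *chord* of $\Omega$ is a segment $[p,q]$ with distinct ends on $\partial\Omega$ and $(p,q)\subset\Omega$. It is *free* if $p,q\notin\Gamma_0$.

## 2. On the existence of a global minimizer for all loads

**Definition 2.1.** A *pleating* of $(\Omega,\Gamma_0)$ consists of finitely many oriented segments $s_i=[p_i,q_i]$, an open set $O\supset\overline\Omega$ and a field $v:O\setminus\bigcup s_i\to\mathbb R^2$ with the following properties.

- The ends $p_i,q_i$ lie outside $\overline\Omega$. The sets $s_i\cap\overline\Omega$ are pairwise disjoint and miss $\Gamma_0$. At least one $s_i$ meets $\Omega$.
- The field $v$ is locally a motion and vanishes near $\Gamma_0$.
- Along $s_i$, the motion on the left minus the motion on the right equals
$$j_i=a_iR_{q_i}-b_iR_{p_i},\qquad a_i,b_i\ge0,\quad a_i+b_i>0. \tag{2}$$

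If $\nu_i$ is the left unit normal, then $j_i=-(a_i|x-q_i|+b_i|x-p_i|)\nu_i$ on $s_i$. Thus (2) says exactly that $j_i$ is a non-zero motion by which the two sides approach each other without sliding. In particular, the form (2) is preserved when a segment is shortened.

**Theorem 2.2.** *Let $\Omega$ be a bounded connected Lipschitz domain, clamped along a finite union of arcs $\Gamma_0$ as in Section 1. The following statements are equivalent.*

1. *For every load, $J$ attains its minimum on $U$.*
2. *For every load, $J$ is bounded below on $U$.*
3. *If $u\in U$ and $\gamma(u)=0$, then $u=0$.*
4. *The map $y_0(x)=(x,0)$ is the only $y\in W^{2,2}(\Omega;\mathbb R^3)$ with $(\nabla y)^T\nabla y=I$ in $\Omega$ and $y=y_0$, $\nabla y=\nabla y_0$ on $\Gamma_0$.*
5. *The pair $(\Omega,\Gamma_0)$ has no pleating.*

*If a pleating exists, then $\inf_UJ=-\infty$ for some smooth load. In that case there is also a path $y_t$ of smooth isometric embeddings of $\overline\Omega$, continuous in every $C^k$ norm and starting at $y_0$, such that $y_t=y_0$ near $\Gamma_0$ and $y_t$ is not planar for $t>0$.*

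The implication $1\Rightarrow2$ is trivial. In this section we prove $3\Rightarrow1$ and the last two assertions, which give $2\Rightarrow5$ and $4\Rightarrow5$. The main implications, $5\Rightarrow3$ and $5\Rightarrow4$, are proved in Section 5.

**Proof of $3\Rightarrow1$.** This implication is due to [9], following [17]. We include a short argument.

The embedding $W^{2,2}\subset W^{1,4}$ is compact. Hence $\gamma$ is sequentially weakly continuous into $L^2$, and $J$ is sequentially weakly lower semicontinuous. It suffices to show that $\{J\le0\}$ is bounded.

Suppose that $J(u^n)\le0$ and $t_n^2:=\|(u^n_1,u^n_2)\|_{1,2}+\|w^n\|_{2,2}^2\to\infty$. Put $\hat u^n=(t_n^{-2}u_1^n,t_n^{-2}u_2^n,t_n^{-1}w^n)$. Then
$$t_n^2G_1(\hat u^n)+G_2(\hat u^n)\le F_1(\hat u^n)+t_n^{-1}F_2(\hat u^n).$$
The right side is bounded, so $\gamma(\hat u^n)\to0$ in $L^2$. By statement 3, $\hat u^n\rightharpoonup0$. The right side therefore tends to zero, so $\hat w^n\to0$ in $W^{2,2}$. Korn's inequality now gives $\hat u_\alpha^n\to0$ in $W^{1,2}$, contradicting the normalization. ∎

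**Proof of the last two assertions.** Suppose that a pleating is given. We replace each jump by a few thin conical wrinkles.

Fix a segment $s=[p,q]$ which meets $\overline\Omega$, with direction $\tau$ and jump $j=aR_q-bR_p$. Surround $s\cap\overline\Omega$ by a thin closed rectangle $N$ whose axis lies in $(p,q)$ and whose short sides lie outside $\overline\Omega$. If these rectangles are thin enough, they are disjoint in $\overline\Omega$ and miss $\Gamma_0$. Moreover, the left and right motions $v^+$ and $v^-$ are then well defined and locally constant on $N\cap\overline\Omega$.

If $a>0$, choose three non-collinear points near $q$ with barycenter $q$, and give them the sign $+1$. If $b>0$, do the same near $p$, with the sign $-1$. Arrange that these points $z_l$ lie on different lines parallel to $s$. Number them from right to left and call their signs $\sigma_l$. The $R_{z_l}$ span the space of motions, and
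$$j=\sum_l\mu_l\sigma_lR_{z_l}\qquad\text{with all }\mu_l>0.$$

Use polar coordinates $(r,\theta)$ at $z_l$, with $\theta=0$ in the direction $-\sigma_l\tau$. For points close enough to $p,q$ and small $\eta$, the wedges $|\theta|\le\eta$ run lengthwise through $N$, without meeting its long sides or meeting each other in $N$. Choose $f\in C_c^\infty(-\eta,\eta)$ with $\int(f'^2-f^2)=2$, and put
$$w=\sqrt{\mu_l}\,rf(\theta),\qquad (u_1,u_2)=\frac{\mu_lr}{2}\Big(-f^2\,\mathbf e_r+\Big(\int_{-\eta}^\theta(f^2-f'^2)\Big)\mathbf e_\theta\Big).$$
The $rr$, $r\theta$ and $\theta\theta$ components of the linear strain are $-\frac{\mu_l}2f^2$, $-\frac{\mu_l}2ff'$ and $-\frac{\mu_l}2f'^2$. Hence $\gamma(u)=0$. The field vanishes near $\theta=-\eta$ and equals $(-\mu_lR_{z_l},0)$ near $\theta=\eta$. Crossing the wedge from right to left therefore adds the motion $\mu_l\sigma_lR_{z_l}$.

After adding a motion in each wedge, these fields join $(v^-,0)$ smoothly to $(v^+,0)$. Outside the rectangles put $u=(v,0)$. We obtain a smooth $u\in U$ with $\gamma(u)=0$. Since some segment meets $\Omega$, thin rectangles give $\nabla w\not\equiv0$, and hence $(u_1,u_2)\not\equiv0$. Take $P_\alpha=\lambda u_\alpha$ and let the other loads vanish. For large $\lambda$,
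$$J(t^2u_1,t^2u_2,tw)=t^2\big(G_2(u)-\lambda\|(u_1,u_2)\|_2^2\big)\to-\infty\quad\text{as }t\to\infty.$$

For the exact bending we use, in the same wedges, the cones
$$(z_l,0)+r\big(\cos(\sqrt\mu f)\,\mathbf e_r(\psi),\ \sin(\sqrt\mu f)\big),\qquad \psi'(\theta)=\frac{\sqrt{1-\mu f'^2}}{\cos(\sqrt\mu f)},\quad\psi(-\eta)=-\eta.$$
This is a cone over a unit speed curve on the unit sphere, so it is isometric. It equals $y_0$ near $\theta=-\eta$. Near $\theta=\eta$ it is the planar rotation about $z_l$ through the angle $-\beta(\mu)$, where $\beta$ is smooth, $\beta(0)=0$ and $\beta'(0)=1$. Thus every small $\beta>0$ occurs.

Outside the rectangles let $y_t$ be the planar rigid displacement $\exp(tv)$ generated by the local motion. To join the two sides of $N$ by rigidly displaced cones, we need
$$\exp(tv^-)\prod_l\exp(\beta_l\sigma_lR_{z_l})=\exp(tv^+).$$
At the origin, the derivative of this equation in $(\beta_l)$ is onto, and $(\dot t,\dot\beta_l)=(1,\mu_l)$ solves its linearization. The implicit function theorem gives solutions $\beta_l(t)=t\mu_l+O(t^2)$, which are positive for small $t>0$. By compactness only finitely many pairs $(v^-,v^+)$ occur, so this defines $y_t$ for small $t$.

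Finally, $y_t\to y_0$ in $C^1$, and the intrinsic and Euclidean distances in $\overline\Omega$ are comparable. Hence $y_t$ is injective for small $t$. ∎

## 3. A duality principle for polygons

A *web anchored on a set $K$* is a non-empty finite family of non-degenerate segments $e$, called strings, with tensions $t_e>0$, such that
$$\sum_{e\text{ ending at }x}t_e\tau_{e,x}=0\qquad\text{at every end point }x\notin K.$$
Here $\tau_{e,x}$ is the unit vector pointing from $x$ along $e$. End points are called nodes, and nodes in $K$ are called anchors. Connectedness refers to the graph of nodes and strings. Each connected component lies in the convex hull of its anchors, because forces cannot balance at an extreme point of its convex hull.

A *polygon* $\Pi$ is the closure of a bounded connected open set bounded by finitely many disjoint simple closed polygonal curves. Let $V\subset\Pi$ be a finite set of *sites* which contains all the vertices, with no three sites collinear. Let $S$ be the set of ordered pairs $(p,q)$ of distinct sites with $[p,q]\subset\Pi$. Two different such segments *cross* if they have a common point other than a common end.

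Airy functions on $\Pi$ may be multivalued, so we work on the universal cover $\widetilde\Pi$. Sites and segments there are lifts of those in $\Pi$, and affine functions are evaluated through the projection. A site $p$ *sees* $x$ if $x=p$ or a segment in $\widetilde\Pi$ joins them. The set of points seen by $p$ is closed. We shall also use the following fact.

> (V) If $p$ sees a point $x$ which is not a site, and $(p,x)$ contains no site, then $p$ sees a neighborhood of $x$ in $\widetilde\Pi$.

Indeed, $(p,x)$ then lies either in the interior or in an edge issuing from $p$, and the assertion is clear in both cases.

Let $\mathcal A$ be the space of families $A=(A_p)$ of affine functions, indexed by the lifted sites, such that for each deck transformation $T$ the difference $A_{Tp}-A_p$ does not depend on $p$. This space is finite dimensional. For $(p,q)\in S$, lift the segment and put
$$L_{pq}(A)=A_q(q)-A_p(q).$$
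The value does not depend on the lift. The family $A^0_p(x)=2p\cdot x-|p|^2$ satisfies $L_{pq}(A^0)=|p-q|^2$.

**Lemma 3.1.** *Suppose that $L_{pq}(A)\ge c\ge0$ for all $(p,q)\in S$, and that the site $p$ sees $x$.*

*(a) If $r\in(p,x]$ is a site, then $A_r(x)\ge A_p(x)+c$.*

*(b) If $x=(1-\theta)a+\theta b$ lies on a segment joining the sites $a$ and $b$, and $p$ is not on the line $ab$, then*
$$A_p(x)+c\le(1-\theta)A_a(a)+\theta A_b(b).$$

**Proof.** The affine function $A_r-A_p$ is at most $0$ at $p$ and at least $c$ at $r$. This gives (a).

For (b) we use induction on the distance from $p$ to the line $ab$, which takes finitely many values. Consider the maximal interval of $[a,b]$ which contains $x$ and is seen by $p$. Both sides of the inequality are affine in $x$, so it suffices to check it at an end $x'$ of this interval.

If $x'$ is $a$ or $b$, the inequality is a hypothesis. Otherwise (V) gives a site $r\in(p,x')$. This site sees $x'$ and is closer to the line. Now use $A_p(x')\le A_r(x')$ and the induction hypothesis. ∎

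Linear duality produces systems of segments which may cross, whereas the segments of a pleating may not. The next lemma removes the crossings.

**Lemma 3.2.** *Every non-negative combination of the forms $L_{pq}$ on $\mathcal A$ can be written as $\sum m_{pq}L_{pq}$ with $m_{pq}\ge0$, in such a way that no two segments with positive coefficients cross.*

**Proof.** Among all non-negative representations of the given form, maximize $\sum m_{pq}$. The admissible set is compact, as one sees by evaluating at $A^0$. Linear programming duality gives $A\in\mathcal A$ with $L_{pq}(A)\ge1$ for all pairs, and with equality whenever $m_{pq}>0$.

Suppose that two such segments cross. Lift them through a common point $x=(1-\theta_i)p_i+\theta_iq_i$, where $0<\theta_i<1$ and $i=1,2$. Lemma 3.1(b) and $L_{p_2q_2}(A)=1$ give
$$A_{p_1}(x)+1\le(1-\theta_2)A_{p_2}(p_2)+\theta_2A_{q_2}(q_2)=A_{p_2}(x)+\theta_2.$$
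Exchanging the indices and adding, we find $2\le\theta_1+\theta_2$, which is false. ∎

**Lemma 3.3.** *If $L_{pq}(A)\ge0$ for all $(p,q)\in S$, then*
$$\phi(x)=\max\{A_p(x):p\text{ sees }x\}$$
*is continuous and piecewise affine on $\widetilde\Pi$, and convex along every segment. Moreover $\phi(p)=A_p(p)$ at each site.*

**Proof.** Every point sees a site, since $\Pi$ can be triangulated by diagonals. The lines through pairs of sites divide $\Pi$ into finitely many cells, and visibility is constant in each lifted open cell.

Assume first that all $L_{pq}(A)>0$. Near a site $p$ we then have $\phi=A_p$. If $x$ is not a site, only sites which see $x$ can see points close enough to $x$. By Lemma 3.1(a), those which see $x$ through another site are not maximal near $x$. By (V), the others see a whole neighborhood of $x$. So $\phi$ is locally the maximum of a fixed finite family of affine functions.

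In general, apply this to $A+\varepsilon A^0$. The corresponding functions converge uniformly to $\phi$ as $\varepsilon\to0$. The last assertion is immediate from the hypothesis. ∎

**Theorem 3.4.** *Let $\Pi$ be a polygon with $n_1$ boundary curves and no three collinear vertices, and let $V$ be its set of vertices. Mark $n_2\ge1$ pairwise disjoint edges as walls, and call the other edges free. Assume that the interior angles at the ends of the walls are less than $\pi$. Then at least one of the following holds.*

*(a) There are numbers $m_{pq}\ge0$, $(p,q)\in S$, whose segments with positive coefficients do not cross and include a wall. There is a field $v$, defined off these segments and the free edges, which is locally a motion, vanishes outside $\Pi$, and has the jump $m_{pq}R_q-m_{qp}R_p$ across $[p,q]$.*

*(b) There is a connected web in $\Pi$, anchored on the walls, which has at most $3(n_1+n_2)$ strings and has anchors on two different walls.*

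**Proof.** Let $\mathcal A_0\subset\mathcal A$ be the subspace on which $A_a=A_b$ for every lifted free edge $[a,b]$. Fix a wall $[p_0,q_0]$. By Farkas' lemma there are two cases.

*Case 1: on $\mathcal A_0$, the form $-L_{p_0q_0}$ is a non-negative combination of the $L_{pq}$.*

Apply Lemma 3.2 to that combination and then add $1$ to $m_{p_0q_0}$. No segment crosses an edge of $\Pi$. So we obtain a non-crossing system which contains a wall and satisfies
$$\sum m_{pq}L_{pq}=0\quad\text{on }\mathcal A_0. \tag{3}$$
Define $v$ by adding up the prescribed jumps along paths which start outside $\Pi$ and avoid the free edges. To see that this is consistent, let $\beta$ be such a path which also ends outside $\Pi$. The sum of the jumps along $\beta$ is $\sum m_{pq}\,\iota(\beta,[p,q])R_q$, where $\iota$ is the signed intersection number.

For a path $\pi$ in $\Pi$ between vertices, $\iota(\beta,\pi)$ depends only on its homotopy class. Indeed, a loop contractible in $\Pi$ has winding number zero about both ends of $\beta$. Let $\pi_p$ be the projection of a path from a fixed lifted vertex to the lifted vertex $p$. For each affine $f$, the family $A_p=\iota(\beta,\pi_p)f$ belongs to $\mathcal A_0$. By (3),
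$$\sum m_{pq}\,\iota(\beta,[p,q])f(q)=0.$$
By (1) the sum of the jumps vanishes, and (a) holds.

*Case 2: some $A\in\mathcal A_0$ satisfies $L_{pq}(A)\ge0$ for all pairs and $L_{p_0q_0}(A)>0$.*

Let $\phi$ be as in Lemma 3.3. On a lifted free edge $[a,b]$, Lemma 3.1(b) gives $\phi=A_a$. Near that edge $\phi\ge A_a$, because nearby points are seen by $a$ or $b$. Extend $\phi$ locally across the edge by $A_a$. The extension is convex on a small disc about any point of the edge. At an end of a wall we use instead the half disc bounded by the line of the wall; the angle condition allows this.

The creases of the extended function project to a finite plane graph $W\subset\Pi$. It may include parts of free edges, but has no edge along a wall. Give each crease a tension equal to the size of the jump of $\nabla\phi$. This is independent of the lift, since deck transformations change $\phi$ by affine functions.

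By convexity, the jump of $\nabla\phi$ on crossing a crease is a positive multiple of the normal in the direction of crossing. These jumps sum to zero around each node off the walls, and this is the balance of forces rotated by a right angle.

The graph $W$ is not empty. Otherwise $\phi$ would be a single affine function equal to every $A_p$, since each vertex lies on a free edge. This contradicts $L_{p_0q_0}(A)>0$. Thus $W$ is a web anchored on the walls. After merging collinear strings at nodes of degree two, every node off the walls has degree at least three.

We claim that every component of $\mathbb R^2\setminus(W\cup\text{walls})$ meets $\mathbb R^2\setminus\Pi$. Take an interior point $x$ of $\Pi$ which lies neither in $W$ nor on a line through two vertices, and lift it. Some vertex $p$ sees a disc $B$ about $x$ on which $\phi=A_p$. On the cone $C$ with apex $p$ over $B$, the function $\phi-A_p$ is convex and non-negative, and it vanishes at $p$ and on $B$. So it vanishes on $C$.

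Near $p$, the zero set of the non-negative convex extension of $\phi-A_p$ is convex. It contains both the tip of $C$ and a sector outside $\Pi$. The interiors of this set and of $C$ avoid $W$ and the walls, which proves the claim.

Hence $W$ and the walls divide the plane into at most $n_1$ faces. Let $E$ be the number of strings and $N$ the number of nodes off the walls. Contract each wall to a point. Euler's formula gives $E\le N+n_2+n_1$, while $3N\le2E$. Therefore $E\le3(n_1+n_2)$.

Finally, take any connected component of $W$. It lies in the convex hull of its anchors and is not contained in a wall. So it has anchors on two different walls. ∎

## 4. Some auxiliary results in analysis

Call a map on a planar domain *ruled* if it is continuous and each point either has a neighborhood on which the map is constant, or lies on an open chord on which it is constant. We use the following developability theorem; see Pakzad [16] and also [8, 14].

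> On a bounded Lipschitz domain, if $\varphi\in W^{2,2}$ and $\det\nabla^2\varphi=0$ a.e., then $\nabla\varphi$ is ruled. If $y\in W^{2,2}$ is an isometric immersion into $\mathbb R^3$, then $\nabla y$ is ruled and each component of $y$ has zero Hessian determinant.

In this section we assume that
$$\text{there is }\ell_0>0\text{ such that every free chord has length at least }\ell_0. \tag{H}$$
We shall see in Section 5 that (H) holds whenever there is no pleating.

**Lemma 4.1.** *Assume (H). If $F\in W^{1,2}(\Omega;\mathbb R^d)$ is ruled and has zero trace on $\Gamma_0$, then $F$ extends continuously to $\overline\Omega$ and vanishes on $\Gamma_0$.*

**Proof.** Extend $F$ to $W^{1,2}(\mathbb R^2;\mathbb R^d)$ and take the precise representative. It agrees with $F$ in $\Omega$ and vanishes almost everywhere on $\Gamma_0$. Fix $z\in\partial\Omega$. For almost every $r$ it is absolutely continuous on the circle $S_r=\partial B_r(z)$, and
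$$\int_0^1(\operatorname{osc}_{S_r}F)^2\,\frac{dr}r\le2\pi\|\nabla F\|_{L^2(\mathbb R^2)}^2.$$
Hence there are radii $r_k\to0$, avoiding any prescribed null set, with $\operatorname{osc}_{S_{r_k}}F\to0$.

If $z\in\Gamma_0$, we may assume that each $S_{r_k}$ contains a point of $\Gamma_0$ where $F=0$. So a chord which ends at $z$, and on which $F$ is constant, carries the value zero. Chords carrying non-zero values are therefore free, and have length at least $\ell_0$.

Now let $z\in\partial\Omega$ be arbitrary and let $r<\ell_0/2$ be small. Let $Y$ be the closure of $F(\Omega\cap S_r)$. We claim that $F(\Omega\cap B_r(z))\subset Y$.

If not, join a point where $F\notin Y$ to $S_r$ by a path in $\Omega\cap\overline{B_r(z)}$. Along it $F$ takes uncountably many values outside $Y$. Only countably many values are taken on open sets. So some non-zero value outside $Y$ is carried by a chord which meets $B_r(z)$. This chord is long enough to meet $\Omega\cap S_r$, a contradiction.

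Thus the oscillation of $F$ on $\Omega\cap B_{r_k}(z)$ tends to zero, and the lemma follows. ∎

Segments in $\overline\Omega$ may touch the boundary or run along it. However, every interior point of such a segment has a neighborhood in the segment which is a side of an open rectangle contained in $\Omega$. At a boundary point this follows by translating the segment upwards in a Lipschitz chart.

**Lemma 4.2.** *Let $\varphi\in W^{2,2}(\Omega)\cap C^1(\overline\Omega)$ satisfy $\det\nabla^2\varphi=0$. If $\varphi$ is affine on a segment in $\overline\Omega$, then $\nabla\varphi$ is constant on that segment.*

**Proof.** The assertion is local. We may assume that $I\times(0,\varepsilon)\subset\Omega$ and $\varphi=0$ on $I\times\{0\}$. The odd extension of $\varphi$ to $I\times(-\varepsilon,\varepsilon)$ is in $W^{2,2}$ and has zero Hessian determinant. Hence its gradient is ruled.

Suppose that $\varphi_{,2}$ is not constant on $I\times\{0\}$, so that it takes an interval of values $b$. All but countably many of them are carried by chords transversal to $I\times\{0\}$. On such a chord $\nabla\varphi=(0,b)$ and $\varphi=bx_2$. Thus, for some rational $t\in(0,\varepsilon)$, the number $bt$ is a critical value of the $C^1$ function $\varphi(\cdot,t)$. By Sard's theorem in one variable these $b$ form a null set, a contradiction. ∎

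We treat statements 3 and 4 of Theorem 2.2 together. Let $\xi$ denote either a displacement $(u_1,u_2,w)\in U$ with $\gamma(u)=0$, or the difference $y-y_0$ for a clamped isometric immersion $y$ as in statement 4. Put
$$\rho(x)=|\nabla\xi(x)|+|\xi(x)-\nabla\xi(x)x|.$$

**Lemma 4.3.** *Assume (H). Then $\xi\in W^{2,2}(\Omega)\cap C^1(\overline\Omega)$. The function $\rho$ belongs to $W^{1,2}(\Omega)\cap C(\overline\Omega)$, is ruled, and vanishes on $\Gamma_0$. For every segment $[a,b]\subset\overline\Omega$,*
$$\big(\xi_\alpha(b)-\xi_\alpha(a)\big)(b_\alpha-a_\alpha)\le0, \tag{4}$$
*and equality implies that $\rho$ is constant on $[a,b]$.*

**Proof.** Note first that $\rho$ is constant on any segment or disc on which $\nabla\xi$ is constant.

For an isometric immersion, Lemma 4.1 applies to $\nabla\xi$. Along a segment with direction $\tau$, the identity $|\partial_\tau y|=1$ gives $\tau_\alpha\partial_\tau\xi_\alpha=-\frac12|\partial_\tau\xi|^2$. This proves (4). If equality holds, then $\xi$ is constant on the segment and Lemma 4.2 applies.

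Now let $\gamma(u)=0$. Differentiating this equation gives
$$\det\nabla^2w=0,\qquad u_{\lambda,\alpha\beta}=-w_{,\lambda}w_{,\alpha\beta}. \tag{5}$$
By Lemma 4.1, $\nabla w$ is continuous on $\overline\Omega$. Hence $u_\lambda\in W^{2,2}$ and $\det\nabla^2u_\lambda=0$. Almost everywhere on $\Gamma_0$, the trace of $(u_{\alpha,\beta})$ is skew and annihilates the tangent, so it is zero. Lemma 4.1 therefore applies also to $\nabla u_1$ and $\nabla u_2$.

Inequality (4) follows from $\tau_\alpha\partial_\tau u_\alpha=-\frac12(\partial_\tau w)^2$. Equality means that $w$ is constant on the segment. By (5), $\nabla\xi$ is locally constant wherever $\nabla w$ is. All the remaining assertions will follow once we show that $\nabla\xi$ is constant on any segment in $\overline\Omega$ on which $w$ is affine.

Locally we may assume that $K_\varepsilon=I\times(0,\varepsilon)\subset\Omega$ and $w_{,1}=c$ on $I\times\{0\}$. For $\eta\in C_c^\infty(I)$, (5) gives
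$$\frac1\varepsilon\int_{K_\varepsilon}\eta'u_{\lambda,1}\,dx=\frac1\varepsilon\int_{K_\varepsilon}\eta\,w_{,\lambda}w_{,11}\,dx=-\frac1\varepsilon\int_{K_\varepsilon}(\eta w_{,\lambda})_{,1}(w_{,1}-c)\,dx.$$
Since $\|w_{,1}-c\|_{L^2(K_\varepsilon)}\le\varepsilon\|w_{,12}\|_{L^2(K_\varepsilon)}$, the right side tends to zero with $\varepsilon$. Hence $u_{\lambda,1}$ is constant on $I\times\{0\}$. All components of $\xi$ are thus affine on the segment, and Lemma 4.2 applies. ∎

Let $Z=\{x\in\overline\Omega:\rho(x)=0\}$. Note that $\xi=0$ on $Z$.

**Lemma 4.4.** *Assume (H). Let $W_k$ be connected webs with a bounded number of strings, anchored on sets $K_k$. Suppose that*
$$\sup_{W_k}\operatorname{dist}(\cdot,\overline\Omega)\to0,\qquad\sup_{K_k}\operatorname{dist}(\cdot,Z)\to0.$$
*Then $\sup_{W_k}\operatorname{dist}(\cdot,Z)\to0$.*

**Proof.** It suffices to consider a subsequence along which the graph and its set of anchors are fixed and all nodes converge. Each string converges to a point or a segment in $\overline\Omega$. Let $\mathcal E$ be the set of strings whose limits are non-degenerate and not contained in $Z$.

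Suppose that $\mathcal E\neq\emptyset$. Normalize the largest tension in $\mathcal E$ to be $1$. Along a further subsequence, the tensions in $\mathcal E$ converge to numbers $t_e\ge0$, not all zero. No bound on the other tensions is needed.

For $x\notin Z$, add the balance equations of all nodes which converge to $x$. None of these nodes is an anchor. Strings joining two of them cancel, and every other string which occurs belongs to $\mathcal E$. Hence the limit segments $[a_e,b_e]$ with $e\in\mathcal E$ and $t_e>0$ form a web anchored on $Z$.

Since $\xi=0$ on $Z$, the balance of forces gives
$$\sum_e t_e\,\big(\xi_\alpha(b_e)-\xi_\alpha(a_e)\big)\frac{(b_e-a_e)_\alpha}{|b_e-a_e|}=0.$$
By Lemma 4.3, $\rho$ is constant on each of these segments. Every component of this web has an anchor, so the whole web lies in $Z$. This contradicts the definition of $\mathcal E$.

Thus every limit string is a point or lies in $Z$. The graph is connected and its anchors converge to points of $Z$, so the entire limit lies in $Z$. ∎

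## 5. The rigidity of a plate without pleatings

Let $n_0$ and $m_0$ be the numbers of components of $\partial\Omega$ and of $\Gamma_0$. A finite family of pairwise disjoint chords divides $\Omega$ into *pieces*. The *degree* of a piece is the number of sides of chords adjacent to it.

**Lemma 5.1.** *Assume that there is no pleating. Let $c_1,\dots,c_n$, $n\ge1$, be pairwise disjoint free chords. Let $\omega$ be a piece adjacent to exactly one side of each $c_i$, with $\overline\omega\cap\Gamma_0=\emptyset$.*

*Then for every $\delta>0$ the $\delta$-neighborhood of $\omega$ contains a connected web with at most $3(n_0+n)$ strings. This web is anchored within distance $\delta$ of $\bigcup c_i$, and it comes within distance $\delta$ of two different chords $c_i$. In particular $n\ge2$.*

**Proof.** A Lipschitz boundary has an outer collar. So there are polygons $\Pi'$ containing $\overline\Omega$ in their interior, whose boundary curves are, as parametrized curves, arbitrarily close to those of $\Omega$.

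Choose points $p_i',q_i'\notin\overline\Omega$ close to the ends of $c_i$. Then choose $\Pi'$ so that these points lie outside it and no vertex lies on $[p_i',q_i']$. Let $c_i'$ be the component of $[p_i',q_i']\cap\Pi'$ containing the midpoint. Compact subsets of the open chord $c_i$ lie in $\Omega$. Hence the ends of $c_i'$ tend to those of $c_i$ as the choices are refined. For fine choices the $c_i'$ are disjoint, meet $\Omega$, and have their ends in the same cyclic order as the $c_i$.

The boundary of $\omega$ consists of at most $n_0$ disjoint Jordan curves, made of the $c_i$ and arcs of $\partial\Omega$. Replace each $c_i$ by $c_i'$, and each arc by the corresponding arc of $\partial\Pi'$. The new curves bound one of the polygons $\Pi$ into which the $c_i'$ divide $\Pi'$. They are uniformly close to the old curves. Comparing winding numbers, we may therefore assume that $\Pi$ lies in the $\delta$-neighborhood of $\omega$ and misses $\Gamma_0$.

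Take the $c_i'$ as walls. The angles at their ends are less than $\pi$, and the free edges lie outside $\overline\Omega$. A small perturbation preserves these properties and makes no three vertices collinear.

Alternative (a) of Theorem 3.4 would now be a pleating, with $O$ the complement of the free edges. So alternative (b) holds. ∎

**Proof of $5\Rightarrow3$ and $5\Rightarrow4$ in Theorem 2.2.** Assume that there is no pleating.

*Step 1: consequences for free chords.* By Lemma 5.1, for any finite family of disjoint free chords, the closure of a piece of degree one meets $\Gamma_0$. It then contains a whole component of $\Gamma_0$.

A very short chord lies in a Lipschitz chart and cuts off a piece of degree one with very small diameter. Such a piece cannot contain a component of $\Gamma_0$ in its closure. This proves (H).

Consider next the graph whose vertices are the pieces and whose edges are the chords. It is connected. Its cycle rank is at most $n_0-1$, because $\pi_1(\Omega)$ maps onto its fundamental group. It has at most $m_0$ vertices of degree one. Since $\sum(\deg-2)=2(\text{rank}-1)$, we obtain
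$$\sum_{\text{pieces}}(\deg-2)^+\le N_0:=2n_0+m_0. \tag{6}$$

*Step 2: regular levels.* Let $\xi$ and $\rho$ be as in Section 4, and suppose that $\rho(x_0)>0$ for some $x_0\in\Omega$. We discard three sets of values $\varepsilon\in(0,\rho(x_0))$.

- The local minimum values of $\rho$ in $\Omega$. They form a countable set, which includes all values taken on open sets.
- The values for which $\{\rho=\varepsilon\}\cap\Omega$ has infinite length. They form a null set, by the coarea formula for continuous $W^{1,1}$ functions [11].
- The values for which the level set contains two different chords with a common point.

The last set is countable, by Moore's theorem that the plane contains only countably many disjoint triods, that is, homeomorphic copies of the letter T [13]. Indeed, two crossing chords contain a triod. Two chords with a common end form a triod together with the fiber of the outer collar at that end. Different levels give disjoint triods, because $\rho$ is continuous on $\overline\Omega$.

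For each remaining $\varepsilon$, the level set in $\Omega$ is a union of pairwise disjoint chords, since $\rho$ is ruled. They are free because $\rho=0$ on $\Gamma_0$. By (H) there are finitely many of them.

Choose such values $\varepsilon_1>\varepsilon_2>\dots\to0$. Let $\omega_k$ be the component of $\{\rho>\varepsilon_k\}\cap\Omega$ containing $x_0$, and let $\mathcal C_k$ be the family of chords bounding it. We have $\overline{\omega_k}\cap\Gamma_0=\emptyset$, so $\mathcal C_k$ is not empty. The piece $\omega_k$ is adjacent to only one side of each of these chords, because $\varepsilon_k$ is not a local minimum value. By (6), $\mathcal C_k$ has at most $N_0+2$ members.

*Step 3: the pieces eventually stop branching.* Apply (6) to $\mathcal C_1\cup\dots\cup\mathcal C_K$ for arbitrary $K$. It follows that only finitely many of the sets $\omega_{k+1}\setminus\overline{\omega_k}$ have a component of degree greater than two. After dropping initial terms of the sequence, none of them does.

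For $k\ge2$, each component $Q$ of $\omega_k\setminus\overline{\omega_1}$ is glued together from pieces of degree at most two. So $Q$ itself has degree at most two. Since $\omega_k$ is connected, $Q$ is adjacent to a chord of $\mathcal C_1$. Therefore $Q$ is adjacent to at most one chord of $\mathcal C_k$.

The closures of two different pieces can meet only along a common chord. Hence, for fixed $k$, the finitely many sets $\overline Q$ are pairwise disjoint. Choose $\delta_k<1/k$ so that their $\delta_k$-neighborhoods are disjoint as well.

*Step 4: conclusion.* Let $W_k$ be the web given by Lemma 5.1 for $\omega_k$ and $\delta_k$. It is connected and comes within distance $\delta_k$ of two different chords of $\mathcal C_k$. By Step 3 it must come within distance $\delta_k$ of $\overline{\omega_1}$.

On the other hand, the number of strings of $W_k$ is bounded. Its anchors lie within distance $\delta_k$ of $\{\rho=\varepsilon_k\}$, so they approach $Z$ by compactness. By Lemma 4.4 the whole of $W_k$ approaches $Z$. This is impossible, because $\rho\ge\varepsilon_1$ on $\overline{\omega_1}$.

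Hence $\rho\equiv0$ and $\xi\equiv0$. This proves statements 3 and 4, and with them Theorem 2.2. ∎

**Corollary 5.2.** *Under the assumptions of Section 1, the following hold.*

*(a) If $\Omega$ is simply connected and $\Gamma_0$ is a single arc, then minimizers exist for all loads if and only if there is no free chord.*

*(b) Let $T(x)=(Mx+c)/\lambda(x)$ be an invertible projective map, with $\lambda$ affine and positive on $\overline\Omega$. Then minimizers exist for all loads on $(\Omega,\Gamma_0)$ if and only if they do on $(T\Omega,T\Gamma_0)$.*

**Proof.** (a) Every pleating contains a free chord. Conversely, a free chord here cuts off a piece of degree one whose closure misses $\Gamma_0$. By Lemma 5.1 there is then a pleating.

(b) Given a pleating, shorten its segments and shrink $O$ so that they lie in $\{\lambda>0\}$. By (1), there is a linear automorphism $\widehat T$ of the space of motions with $\widehat TR_z=\lambda(z)R_{T(z)}$. Near $T(x)$, use the image under $\pm\widehat T$ of the motion near $x$, taking the minus sign if $T$ reverses orientation. This preserves (2) and gives a pleating of the image plate. The same argument applies to $T^{-1}$. ∎

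## 6. An existence result for perforated plates

In this section the plate is clamped exactly where it touches a convex frame. That is, $D$ is a bounded open convex set and
$$\Omega\subset D,\qquad\Gamma_0=\partial\Omega\cap\partial D. \tag{7}$$
We call the components $D_1,\dots,D_n$ of $D\setminus\overline\Omega$ the *holes*. They may reach $\partial D$. Each component of $\Gamma_t$ borders exactly one hole. Hence there are finitely many holes, and their closures are disjoint in $D$.

**Theorem 6.1.** *Let $(\Omega,\Gamma_0)$ be as in Section 1 and satisfy (7). Then $J$ has a minimizer for every load if and only if both of the following conditions hold.*

*(i) Every hole is convex.*

*(ii) For every $I\subset\{1,\dots,n\}$ with at least two elements, there are affine functions $A_i$, $i\in I$, not all equal, such that*
$$A_i\ge A_j\ \text{ in }D_i\qquad\text{for all }i,j\in I.$$

**Proof.** In a pleating we may discard the segments which miss $\overline\Omega$, and shorten the others so that their ends lie in holes. So consider segments $[p_k,q_k]$ with ends in holes, pairwise disjoint in $\overline\Omega$, and jumps $j_k$ of the form (2). We first show that the field $v$ exists if and only if
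$$\sum_{q_k\in D_i}j_k=\sum_{p_k\in D_i}j_k\qquad\text{for every }i. \tag{8}$$

Suppose that (8) holds. Join the ends in $D_i$ by a polygonal tree $T_i\subset D_i$. A closed path in $O=\mathbb R^2\setminus\bigcup T_i$ has the same winding number about all points of $T_i$. Its intersection number with a segment is the difference of its winding numbers about the two ends. By (8), the jumps along it sum to zero. So $v$ exists on $O$, and it can be taken to vanish outside the convex hull of $\bigcup T_i$. That hull is a compact subset of $D$, so $v=0$ near $\Gamma_0$.

Conversely, suppose that $v$ exists. After shrinking $O$, extend $v$ by zero to a neighborhood of $\mathbb R^2\setminus D$. It is then defined, off the segments, outside a compact set $C\subset\bigcup D_i$ containing their ends. Take a cycle in $D_i\setminus C$ which winds once about $C\cap D_i$ and not at all about points outside $D_i$. Summing the jumps along it gives (8).

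Write the jumps as $m_{pq}R_q-m_{qp}R_p$, and let $i(p)$ be the index of the hole containing $p$. By (1), condition (8) is equivalent to
$$\sum m_{pq}\big(A_{i(q)}-A_{i(p)}\big)(q)=0\qquad\text{for all affine }A_1,\dots,A_n. \tag{9}$$

*Sufficiency.* Assume (i) and (ii), and suppose that there is a pleating. By (i), a segment which meets $\Omega$ joins two different holes. Consider the graph on the holes defined by the segments, and let $I$ be a connected component with at least two elements.

In (9), take the functions given by (ii) for $i\in I$, and zero for the other indices. All terms are non-negative, so all of them vanish. If $m_{pq}>0$ and $i(q)\in I$, then the affine function $A_{i(q)}-A_{i(p)}$ is non-negative on the open set $D_{i(q)}$ and vanishes at $q$. It is therefore identically zero. Since $I$ is connected, all the $A_i$, $i\in I$, are equal. This contradicts (ii), and Theorem 2.2 gives the existence of minimizers.

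*Necessity.* If a hole is not convex, some segment with both ends in it meets $\overline\Omega$. After a small translation it meets $\Omega$. This single segment satisfies (8), and so gives a pleating.

Now assume (i), and suppose that (ii) fails for some $I$. Let $X$ be the space of families $(A_i)_{i\in I}$ modulo the addition of a common affine function. At each non-zero element of $X$, one of the forms
$$(A_i-A_j)(q),\qquad i,j\in I,\quad q\in D_i,$$
is negative. By compactness of the unit sphere of $X$, finitely many points $q$ suffice for this, and they may be slightly perturbed. We thus obtain a finite set $V\subset\bigcup_{i\in I}D_i$ with this property. We may assume that it has at least three points, meets each of these holes, and contains no three collinear points.

Let $\Pi$ be the convex hull of $V$, and put $A_p=A_{i(p)}$. By Farkas' lemma, every linear form on $X$ is a non-negative combination of the $L_{pq}$.

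The vertices of $\Pi$ cannot all lie in one hole, since that convex hole would then contain $V$. So some edge $[a,b]$ of $\Pi$ joins two different holes, and therefore meets $\Omega$. Represent $-L_{ab}$ as a non-negative combination, remove the crossings by Lemma 3.2, and add $1$ to $m_{ab}$. The resulting segments meet only at their ends and satisfy (9). They form a pleating, and Theorem 2.2 gives a load without a minimizer. ∎

**Corollary 6.2.** *In the setting of Theorem 6.1, minimizers exist for all loads in each of the following cases.*

*(a) Every hole is a disc, or the intersection of a disc with $D$.*

*(b) There are at most two holes, and they are convex.*

*On the other hand, there is a circular plate, clamped along its whole outer edge and having three elliptic holes, whose energy is unbounded below for some smooth load.*

**Proof.** For (a) we use the power diagram of the discs [1]. If they have centers $z_i$ and radii $r_i$, put $A_i(x)=2z_i\cdot x-|z_i|^2+r_i^2$. For $x\in D_i$ and $j\ne i$ we have $A_i(x)>|x|^2\ge A_j(x)$, which gives (ii). For (b), use a line separating the two holes.

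For the example, identify $\mathbb R^2$ with $\mathbb C$. Let $D=\{|x|<3\}$ and $\zeta=e^{2\pi\mathrm i/3}$. The three segments $[\zeta^k,2\zeta^{k-1}]$, $k=0,1,2$, are pairwise disjoint. Take as holes thin open ellipses which contain them and have disjoint closures in $D$.

Give each radial segment $[\zeta^k,2\zeta^k]$ the jump
$$R_{2\zeta^k}-2R_{\zeta^k}=-R_0.$$
The three jumps are equal, and each hole contains one initial point and one final point. So (8) holds, and these segments form a pleating. Theorem 2.2 provides the load. ∎
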